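\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\sn}[1]{[\![#1]\!]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The Cost of Vector Recovery in Separable Blind Deconvolution and Demixing: A Nearly Tight Low-Degree Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In separable blind deconvolution and demixing, each of $R$ receivers observes a sum of $S$ convolutions and recovers a low-rank matrix. The signals are then known up to a change of basis, which has to be found from norm constraints. We study the cost of this step for polynomial estimators, when the signal and kernel coefficients are independent, uniformly random unit vectors. For $R\ge S$, polynomials of degree at most $cS^2/R$ explain only an $O(1/S)$ fraction of the variance of any additive statistic of the signals that is orthogonal to their second moments. This holds without noise, for all subspace dimensions and numbers of measurements, and even if the joint second moment matrix of the signals and kernels is revealed. Conversely, suppose that the subspace dimensions are at least $S$ and $S\log S\lesssim R\le S^2$. Then a polynomial of degree $D=O((S^2/R)\log^2S)$ in that matrix accurately estimates such a statistic. Moreover, in exact arithmetic, the signals can be recovered from the noiseless low-rank matrices at a cost of $e^{O(D)}$ times a polynomial. Thus, a nearly linear number of receivers makes the solution unique, while estimators of polylogarithmic degree need a nearly quadratic number.
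\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{uppose} that $S$ sources transmit at the same time, and that each of $R$ receivers observes
\begin{equation}\label{eq:conv}
y_r=\sum_{s\in[S]}x_s\circledast w_{rs}+e_r,\qquad r\in[R],
\end{equation}
where both the signals $x_s$ and the kernels $w_{rs}$ are unknown, and $e_r$ is noise. This is the blind MIMO form of joint deconvolution and demixing.

Under subspace priors, lifting turns \eqref{eq:conv} into a low-rank recovery problem \cite{ARR}. When each source has its own random coding subspace, nuclear norm minimization separates the sources at a single receiver \cite{LS}, from a nearly optimal number of measurements \cite{JKS}. A convex program for several receivers was studied numerically in \cite{Ahmed}.

Weitzner and Giryes \cite{WG} let all the sources share one subspace. Each receiver then solves a small convex program of its own, and provably recovers a rank-$S$ matrix. However, the code no longer tells the sources apart, and the signals remain mixed by an unknown $S\times S$ matrix. A second stage, \emph{vector recovery}, finds this matrix from the requirement that the kernels, and possibly the signals, have unit norm. In \cite{WG} these quadratic equations are passed to a numerical solver, which succeeds in experiments with $R=S$ or $R=S+1$. The analysis of this stage is left open there, with the expectation that the requirements stay linear.

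The motivation for the separable approach is its low complexity. It therefore matters not only whether the equations have a unique solution, but also how much computation is needed to find it. We answer this question in the low-degree framework \cite{SchrammWein,SohnWein}, which measures the complexity of an estimator by its degree as a polynomial in the data.

Quadratic requirements are familiar in source separation. The analytical constant modulus algorithm \cite{ACMA}, which corresponds to kernels of dimension one, linearizes similar equations using about $S^2$ samples. The closest lower bound is due to Auddy and Yuan \cite{AY}. For independent component analysis in dimension $S$, they show that estimators of degree $O(\log S)$ are not uniformly consistent with $S^2/\mathrm{polylog}(S)$ samples. Their proof uses a likelihood ratio between two mixing matrices. It does not apply here, since exact norm constraints make the relevant distributions mutually singular. Direct lower bounds for estimation were developed for models with independent noise in \cite{SchrammWein,SohnWein}, and for noiseless tensors of order at least three with one dominant component in \cite{WeinTensor}. Our data are noiseless matrices, and all the sources have the same distribution.

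{\bf Contribution.} For uniformly random unit-norm coefficients and $R\ge S$, we prove that polynomial estimators of degree below $cS^2/R$ learn almost nothing about the additive statistics of the signals beyond their second moments (Th.~\ref{th:main}). The bound does not depend on the number of measurements or on the subspace dimensions, and it covers estimators that process all the receivers jointly. In particular, with $R=O(S)$ the degree must be linear in $S$.

We also show that this trade-off is tight up to a factor of $\log^2S$, when the subspace dimensions are at least $S$, $S\log S\lesssim R\le S^2$, and the estimator is given the second moment matrix that Th.~\ref{th:main} allows. The same construction gives an exact recovery algorithm that uses only the noiseless output of the first stage (Th.~\ref{th:upper}).

The lower bound is proved with a dual certificate, in the sense of \cite{SohnWein}. Our certificate is a U-statistic \cite{Hoeffding}, built from the Taylor series of an exponential family in its mean parameters. Such series are used in statistical physics as small-correlation expansions \cite{SM}. The main work is to bound this one to all orders.

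{\bf Notations.} We write $[S]=\{1,\dots,S\}$, and $\F$ is $\mathbb{R}$ or $\mathbb{C}$. The norm $\norm{\cdot}$ is the Euclidean norm for vectors and the operator norm for matrices and linear maps. Matrix and tensor spaces carry the Frobenius norm $\norm{\cdot}_F$. The letters $c,C_0,C_1,\dots$ denote positive absolute constants, and $\lesssim$ hides such a constant.

\section{The problem setup}

Let $x_s=Cm_s$ and $w_{rs}=B\bar h_{rs}$, where $C\in\F^{L\times N}$ and $B\in\F^{L\times K}$ are known. Collect the coefficient vectors as the columns of $M\in\F^{N\times S}$ and $H_r\in\F^{K\times S}$. Then $y_r-e_r$ is a linear function of
\begin{equation}
Z_r=MH_r^*.
\end{equation}
Vector recovery is the task of finding $M$ and $H_r$ from $Z_1,\dots,Z_R$, up to the order of the sources and one unimodular factor per source.

{\bf Random model.} The vectors $m_s$ and $h_{rs}$ are independent and uniform on their unit spheres, and are independent of $B$, $C$ and the noise. These are normalized Gaussian vectors, so the norm constraints hold for both the signals and the kernels.

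{\bf Estimators.} To make the lower bound stronger, we reveal the entire second moment matrix
\begin{equation}
G=XX^*,\qquad X=[M^T,H_1^T,\dots,H_R^T]^T.
\end{equation}
It contains every $Z_r$ as a block, and determines $X$ up to an orthogonal or unitary $S\times S$ factor.

\begin{definition}
An estimator of degree $D$ is a square-integrable real polynomial $f$ of degree at most $D$ in the real and imaginary parts of the entries of $G$. Its coefficients may depend on any random variables that are independent of $X$.
\end{definition}

This includes all polynomials of degree $D$ in the exact matrices $Z_r$. It also includes all polynomials of degree $D$ in the measurements $y_r$, for any $L$, with coefficients that depend arbitrarily on $B$ and $C$.

{\bf Targets.} Since the sources are unordered, we estimate additive statistics
\begin{equation}
\Phi=\sum_{s\in[S]}\phi(m_s),
\end{equation}
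where $\phi$ is a real square-integrable function on the sphere. If $\phi$ is odd, then $\Phi$ is uncorrelated with every function of $G$. If $\phi$ is an even polynomial of degree two, then $\Phi$ is an affine function of $G$. What remains of a general $\phi$ has level $2$ in the following sense.

\begin{definition}
The function $\phi$ has level $q$ if it is even and orthogonal to all polynomials of degree less than $2q$ in the real coordinates of $m$.
\end{definition}

For $N\ge4$, an example of level $2$ is the harmonic polynomial
\begin{equation}\label{eq:phi0}
\phi_0(m)=\re\big(m(1)\overline{m(2)}\big)\,\re\big(m(3)\overline{m(4)}\big).
\end{equation}
Any solution of vector recovery gives the exact value of $\Phi_0=\sum_s\phi_0(m_s)$.

\section{The trade-off between receivers and computation}

\subsection{Lower bound}

\begin{theorem}\label{th:main}
Consider the random model over $\F$, with any $S,R,K,N$. Let $\phi$ have level $q\ge2$, and let $f$ be an estimator of degree
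\begin{equation}\label{eq:D}
D\le \frac{c\,S^2}{R+S}.
\end{equation}
Then
\begin{equation}\label{eq:main}
(\E f\Phi)^2\le\frac{(C_0q)^q}{S^{q-1}}\;\E f^2\;\E\Phi^2 .
\end{equation}
In particular, $\E(f-\Phi)^2\ge(1-4C_0^2/S)\,\E\Phi^2$.
\end{theorem}

Thus, such an estimator is asymptotically no better than the constant zero. The theorem also rules out finding a single signal, even if the estimator uses random coefficients to choose among the sources. The next corollary is proved in the Appendix.

\begin{corollary}\label{cor:one}
In the random model with $N\ge S$, let the real coordinates of $\hat m\in\F^N$ be estimators of degree $D/6$, where $D$ satisfies \eqref{eq:D}. Then
\begin{equation}
\E\max_{s\in[S]}|\langle\hat m,m_s\rangle|^6\lesssim S^{-1/2}\big(\E\norm{\hat m}^{12}\big)^{1/2}.
\end{equation}
\end{corollary}

\subsection{Recovery guarantees}

\begin{theorem}\label{th:upper}
Let $K,N\ge S\ge4$ and $R\ge C_1S\log S$, and set
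\begin{equation}
D_*=C_2\Big(1+\frac{S^2\log S}{R}\Big)\log S .
\end{equation}
(a) In the random model, there is an estimator $f$ of degree $D_*$ with $\E(f-\Phi_0)^2\le S^{-1}\E\Phi_0^2$.

\noindent(b) For every $M$ of rank $S$ and almost every choice of unit-norm kernels, vector recovery has a unique solution with unit-norm kernels. A randomized algorithm finds it from $Z_1,\dots,Z_R$ with probability one. It uses $\mathrm{poly}(R,K,N)\,e^{O(D_*)}$ exact arithmetic operations and square roots, and one $S\times S$ eigendecomposition.
\end{theorem}

\begin{table}[h]
\caption{The least degree needed for $\E(f-\Phi_0)^2\le\frac12\E\Phi_0^2$, when $K,N\ge S$ and $S\to\infty$.}
\label{tab}
\centering
\begin{tabular}{|c|c|c|}
\hline
\bfseries Receivers & \bfseries Unique solution & \bfseries Least degree\\ \hline\hline
$R=O(S)$ & not addressed here & $\Omega(S)$\\ \hline
$R=S^{2-\delta}$, $0<\delta<1$ & yes & $S^{\delta+o(1)}$\\ \hline
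$R\ge S^2\log S$ & yes & $O(\log S)$\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab} combines the two theorems. The lower bound is unconditional for polynomial estimators, but for general algorithms it is only evidence of hardness. Low-degree predictions do have exceptions \cite{JV}. In particular, lattice reduction can exploit noiseless discrete structure \cite{ZSWB}, which is present here when $\F=\mathbb{R}$ and $K=1$. We do not optimize the constants, and we do not decide the conjecture of \cite{WG} that the solution is unique at $R=S$.

\section{Proof of the main theorem}

We first construct a certificate whose norm is controlled by the Taylor coefficients of one analytic function. We then show that a receiver can enter these coefficients only with weight at least four, which is the source of the exponent in $S^2/R$. Finally, we bound each coefficient and count them.

\subsection{Preliminary Definitions}

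We identify $\mathbb{C}^n$ with $\mathbb{R}^{2n}$ and work over $\mathbb{R}$. Stack the signal and the kernels of one source, after rescaling, as $z=(z^0,z^1,\dots,z^R)$. The blocks are independent, and $z^r$ is uniform on the sphere of radius $\sqrt{K_r}$ in $\mathbb{R}^{K_r}$. The dimensions $K_r$ may be arbitrary. We regard $\phi$ as a function of $z^0$ with $\E\phi^2=1$, so that $\E\Phi^2=S$. Put $\xi=zz^T-I$. The sources give independent copies $\xi_1,\dots,\xi_S$, and $G$ is an affine function of $\Xi=\sum_s\xi_s$.

{\bf Parameter space.} The matrix $\xi$ lies in the space $\mathcal S$ of symmetric matrices whose diagonal blocks have trace zero. An \emph{edge} is an unordered pair $e=\{r,r'\}$ from $\mathcal R=\{0,\dots,R\}$, where loops $r=r'$ are allowed. Let $\mathcal S_e\subset\mathcal S$ consist of the matrices supported on the blocks $(r,r')$ and $(r',r)$. These subspaces form an orthogonal decomposition of $\mathcal S$.

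The covariance operator of $\xi$ is $2\mathcal L$, where $\mathcal L$ is the identity on $\mathcal S_{\{r,r'\}}$ for $r\ne r'$, and multiplies $\mathcal S_{\{r,r\}}$ by $K_r/(K_r+2)$. The latter space is zero when $K_r=1$. Hence, all these factors lie in $[\frac12,1]$.

{\bf Mean parametrization.} For $A\in\mathcal S$ we have $\langle A,\xi\rangle=z^TAz$. Define
\begin{equation}
\E_Ag=\frac{\E[g\,e^{z^TAz/2}]}{\E\, e^{z^TAz/2}},\qquad \mathcal V(A)=\E_A\xi .
\end{equation}
The map $\mathcal V$ is analytic, vanishes at $0$, and has the invertible derivative $\mathcal L$ there. So there is a unique analytic function $F$ near $0\in\mathcal S$ with
\begin{equation}\label{eq:F}
F(\mathcal V(A))=\E_A\phi,\qquad F(V)=\sum_{k\ge1}\langle F_k,V^{\otimes k}\rangle ,
\end{equation}
where $F_k\in\mathcal S^{\otimes k}$ is symmetric. For a list of edges $\mathbf e=(e_1,\dots,e_k)$, let $F_{\mathbf e}$ be the component of $F_k$ in $\mathcal S_{e_1}\otimes\dots\otimes\mathcal S_{e_k}$. Let $d_r(\mathbf e)$ be the degree of the vertex $r$ in this list, with loops counted twice.

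\subsection{Constructing the Dual Certificate}

\begin{lemma}\label{lem:cert}
If $D\le S$, then every estimator $f$ of degree $D$ satisfies
\begin{equation}
(\E f\Phi)^2\le \E f^2\cdot S^2\sum_{k=1}^D2^k\binom Sk^{-1}\norm{F_k}_F^2 .
\end{equation}
\end{lemma}

\begin{proof}
Define the certificate
\begin{equation}
\Psi=S\sum_{k=1}^D\binom Sk^{-1}\sum_{s_1<\dots<s_k}\langle F_k,\xi_{s_1}\otimes\dots\otimes\xi_{s_k}\rangle .
\end{equation}
If the joint law is tilted by $e^{\langle A,\Xi\rangle/2}$, the sources remain independent and each $\xi_s$ has mean $\mathcal V(A)$. The tilted mean of $\Phi$ is $SF(\mathcal V(A))$, and that of $\Psi$ is $S\sum_{k\le D}\langle F_k,\mathcal V(A)^{\otimes k}\rangle$. Therefore,
\begin{equation}
\E\big[(\Phi-\Psi)e^{\langle A,\Xi\rangle/2}\big]=O(\norm A^{D+1})\qquad\text{as }A\to0 .
\end{equation}
So $\Phi-\Psi$ is orthogonal to $\langle A,\Xi\rangle^j$ for all $A$ and all $j\le D$. These powers span the polynomials of degree at most $D$ in $\Xi$. Conditioning on the coefficients of $f$ gives $\E f\Phi=\E f\Psi$.

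The $\xi_s$ are centered and independent, so the terms of $\Psi$ are mutually orthogonal. Each inner product in $\Psi$ has second moment $\langle F_k,(2\mathcal L)^{\otimes k}F_k\rangle\le2^k\norm{F_k}_F^2$. The claim follows from Cauchy--Schwarz.
\end{proof}

\subsection{The Support of the Coefficients}

\begin{lemma}\label{lem:support}
If $F_{\mathbf e}\ne0$, then $d_0(\mathbf e)\ge2q$, and for each $r\ge1$ either $d_r(\mathbf e)=0$ or $d_r(\mathbf e)\ge4$.
\end{lemma}

\begin{proof}
Fix $r\in\mathcal R$. Give the coordinates of $\mathcal S_e$ weight $0$, $1$ or $2$, according to the number of endpoints of $e$ that equal $r$. A power series has \emph{order} $j$ if all its monomials have total weight at least $j$. The series of order $j$ form an ideal.

In the expansion of $e^{z^TAz/2}$, a monomial in $A$ of weight $j$ is multiplied by a polynomial that is homogeneous of degree $j$ in $z^r$. Hence $\mathcal V(A)_{rr'}$ has order $1$ for $r'\ne r$, and $\mathcal V(A)_{rr}$ has order $2$. The inverse series $\mathcal V^{-1}(V)$ is the formal limit of the iteration $A\leftarrow A+\mathcal L^{-1}(V-\mathcal V(A))$, started at $0$. By induction, its blocks have the same orders. Thus, substituting $A=\mathcal V^{-1}(V)$ preserves order.

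For $r=0$, the series $\E_A\phi$ has order $2q$ because $\phi$ has level $q$. So $F$ has order $2q$, which is the first claim.

Now let $r\ge1$, and let the index $-$ denote all the other blocks. Write $\equiv$ for equality modulo series of order $4$. Since $z^r$ is symmetric and isotropic and $\tr A_{rr}=0$,
\begin{equation}
\E_{z^r}e^{z^TAz/2}\equiv e^{z_-^TA_{--}z_-/2}\Big(1+\tfrac12\norm{A_{r-}z_-}^2\Big)\equiv e^{z_-^T(A_{--}+A_{-r}A_{r-})z_-/2}.
\end{equation}
Obtain $A'$ from $A_{--}+A_{-r}A_{r-}$ by subtracting a multiple of the identity from each diagonal block, so that its trace vanishes. This changes the exponent only by a constant on the product of spheres. Let $\E^-$, $\mathcal V^-$ and $F^-$ refer to the model without block $r$. We get $\E_Ag\equiv\E^-_{A'}g$ for every function $g$ of $z_-$. Applying this to $\phi$ and to $\xi_{--}$ gives
\begin{equation}
\E_A\phi\equiv F^-(\mathcal V^-(A'))\equiv F^-(\mathcal V(A)_{--}).
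\end{equation}
Hence $F(V)\equiv F^-(V_{--})$. The right side contains only monomials of weight zero, so $F$ has none of weight $1$, $2$ or $3$.
\end{proof}

\subsection{An Upper Bound for the Coefficients}

\begin{lemma}\label{lem:size}
Let $\tau=10^{-6}$. For every list $\mathbf e$ of $k$ edges, with degrees $d_r=d_r(\mathbf e)$ and the convention $0^0=1$,
\begin{equation}
k!\,\norm{F_{\mathbf e}}_F\le\tau^{-k}\prod_{r\in\mathcal R}d_r^{d_r/2}.
\end{equation}
\end{lemma}

The bound depends on neither $R$ nor the $K_r$. To remove the dimensions we use Hermite tensors, defined by $e^{\langle t,z\rangle-\norm t^2/2}=\sum_d\langle t^{\otimes d},\He_d(z)\rangle/d!$. The following estimate is proved in the Appendix.

\begin{lemma}\label{lem:hermite}
If $z$ is uniform on the sphere of radius $\sqrt n$ in $\mathbb{R}^n$, then $\E\langle T,\He_d(z)\rangle^2\le9^d\,d!\,\norm T_F^2$ for every tensor $T$ of order $d$.
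\end{lemma}

To remove $R$, we compare a sum over graphs with a sum over walks, as in random walk representations of spin systems \cite{BFS}. We control ratios of partition functions by Dobrushin's induction \cite{Dobrushin}.

\begin{proof}[Proof of Lemma~\ref{lem:size}]
\emph{Step 1: expansion in graphs.} For small $U\in\mathcal S$, let
\begin{equation}
\rho_U(z)=\sum_{j\ge0}\frac{\langle U^{\otimes j},\He_{2j}(z)\rangle}{2^jj!}=\det(I+U)^{-1/2}\,e^{z^TU(I+U)^{-1}z/2}.
\end{equation}
After diagonalizing $U$, this is the generating function of the even Hermite polynomials. On the product of spheres, $\rho_U$ is proportional to $e^{z^TAz/2}$, where $A$ is the projection of $U(I+U)^{-1}$ onto $\mathcal S$. So the expectation $\E^Ug=\E[g\rho_U]/\E\rho_U$ satisfies
\begin{equation}\label{eq:FU}
F(\E^U\xi)=\E^U\phi,\qquad \E^U\xi=\mathcal LU+\mathcal Q(U),
\end{equation}
where the series $\mathcal Q$ starts at degree two.

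Splitting $U$ into blocks gives $\rho_U=\sum_\gamma\rho_\gamma$, a sum over multigraphs on $\mathcal R$, with
\begin{equation}
\rho_\gamma=\frac1{\sigma(\gamma)}\Big\langle\bigotimes_{\{r,r'\}\in\gamma}U_{rr'},\ \bigotimes_r\He_{d_r(\gamma)}(z^r)\Big\rangle .
\end{equation}
Each end of an edge is contracted with the tensor at its vertex. The number $\sigma(\gamma)$ is the product of the factorials of the edge multiplicities, times a factor of $2$ for each loop. Note that $\rho_\gamma$ factors over the connected components of $\gamma$.

Let $v(\gamma)$ be the set of vertices touched by $\gamma$, and put $\Lambda_J=\sum_{v(\gamma)\subseteq J}\E\rho_\gamma$. Let $\mathcal G_j(r,r')$ be the set of multigraphs traced by walks of $j$ steps from $r$ to $r'$. Odd Hermite tensors have mean zero, and a connected multigraph with even degrees has an Euler circuit. Separating the component of a vertex $r\in J$ therefore gives
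\begin{equation}\label{eq:rec}
\Lambda_J=\Lambda_{J\setminus r}+\sum_{j\ge1}\ \sum_{\gamma\in\mathcal G_j(r,r),\ v(\gamma)\subseteq J}\E[\rho_\gamma]\,\Lambda_{J\setminus v(\gamma)} .
\end{equation}
Similarly, for $g=\xi_{rr'}$, or for $g=\phi$ and $r=r'=0$,
\begin{equation}\label{eq:obs}
\E^Ug=\sum_{j\ge1}\ \sum_{\gamma\in\mathcal G_j(r,r')}\E[g\rho_\gamma]\,\frac{\Lambda_{\mathcal R\setminus v(\gamma)}}{\Lambda_{\mathcal R}} .
\end{equation}
For $r=r'$ this uses that $g$ is even and centered. For $r\ne r'$, a contributing graph has odd degree exactly at $r$ and $r'$. These vertices then lie in one component, which has an Euler trail between them.

\emph{Step 2: a seminorm.} Introduce variables $P_i\in\mathcal S_{e_i}$ and weights $t_i=\tau/\sqrt{d_rd_{r'}}$, where $e_i=\{r,r'\}$. Let $a(P_1,\dots,P_k)$ be a power series with values in a Euclidean space. For $I\subseteq[k]$, consider its part that is linear in each $P_i$ with $i\in I$ and free of the other variables. This part defines a linear map $a_I$ on $\bigotimes_{i\in I}\mathcal S_{e_i}$. Set
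\begin{equation}
\sn a=\sum_{I\subseteq[k]}\norm{a_I}\prod_{i\in I}t_i .
\end{equation}
Operator norms multiply under tensor products, so $\sn{a\otimes a'}\le\sn a\sn{a'}$. Also, $\sn{Ta}\le\norm T\sn a$ for a linear map $T$. Terms of degree above $k$ have seminorm zero, so no question of convergence arises below.

For an $\mathcal S$-valued series $U$, let $|U|$ be the symmetric nonnegative matrix with entries $\sn{U_{rr'}}$. Recall that the operator norm is monotone on entrywise nonnegative matrices. For $V=P_1+\dots+P_k$, the matrix $|V|$ is dominated by $\tau$ times the normalized adjacency matrix of $\mathbf e$. Hence,
\begin{equation}\label{eq:V}
\norm{\,|V|\,}\le\tau .
\end{equation}
In Steps 3 and 4, $U$ is any series with no constant term such that $b=|U|$ satisfies $\norm b\le\epsilon=10^{-5}$.

\emph{Step 3: from graphs to walks.} Let $g$ take values in a Euclidean space, with $\E\langle Y,g\rangle^2\le\kappa^2$ for every unit vector $Y$ in that space. We may take $\kappa=1$ for $g=1$ and $g=\phi$, and $\kappa=\sqrt2$ for $g=\xi_{rr'}$. We claim that
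\begin{equation}\label{eq:walk}
\sum_{\gamma\in\mathcal G_j(r,r')}\sn{\E[g\rho_\gamma]}\le\kappa\,36^j\,(b^j)_{rr'} .
\end{equation}
The map $T\mapsto\langle T,\bigotimes_v\He_{d_v(\gamma)}(z^v)\rangle$ into $L^2$ is a tensor product of the maps in Lemma~\ref{lem:hermite}. Since the degrees sum to $2j$, Cauchy--Schwarz gives
\begin{equation}\label{eq:onegraph}
\sn{\E[g\rho_\gamma]}\le\kappa\,9^j\,\frac{\prod_v\sqrt{d_v(\gamma)!}}{\sigma(\gamma)}\prod_{\{v,v'\}\in\gamma}b_{vv'} .
\end{equation}
The BEST theorem \cite{BEST} implies that a connected directed multigraph, whose vertices have in-degree and out-degree $p_v\ge1$, has at least $\prod_v(p_v-1)!$ Euler circuits. Orient $\gamma$ along a walk that traces it, and add an edge from $r'$ to $r$ if $r\ne r'$. We obtain at least $\prod_{v\in v(\gamma)}(p_v-1)!$ Euler trails from $r$ to $r'$, where $p_v=\lceil d_v(\gamma)/2\rceil$. At most $\sigma(\gamma)$ of them visit the same sequence of vertices.

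For $d\ge1$ and $p=\lceil d/2\rceil$ we have $\sqrt{d!}\le2^{d/2}p!\le2^d(p-1)!$. So the fraction in \eqref{eq:onegraph} is at most $4^j$ times the number of vertex sequences from $r$ to $r'$ that trace $\gamma$. Summing over $\gamma$ proves \eqref{eq:walk}.

\emph{Step 4: ratios.} We show by induction on $|J|$ that
\begin{equation}\label{eq:ratio}
\sn{\Lambda_{J\setminus r}/\Lambda_J-1}\le100\epsilon\qquad\text{for all } r\in J .
\end{equation}
Divide \eqref{eq:rec} by $\Lambda_{J\setminus r}$. The quotient $\Lambda_{J\setminus v(\gamma)}/\Lambda_{J\setminus r}$ is a product of at most $j$ ratios covered by the induction hypothesis, each of seminorm at most $2$. By \eqref{eq:walk},
\begin{equation}
\sn{\Lambda_J/\Lambda_{J\setminus r}-1}\le\sum_{j\ge1}(72\epsilon)^j\le80\epsilon .
\end{equation}
Inverting by a geometric series gives \eqref{eq:ratio}.

Now apply \eqref{eq:obs}. Its quotient is a product of at most $j+1$ ratios, so
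\begin{equation}\label{eq:phibound}
\sn{\E^U\phi}\le2\sum_{j\ge1}(72\epsilon)^j\le1 .
\end{equation}
For $g=\xi_{rr'}$, the term $j=1$ is $(\mathcal LU)_{rr'}$ times a product of at most two ratios. This product differs from $1$ by at most $300\epsilon$ in seminorm. Thus, entrywise, $|\mathcal Q(U)|\le300\epsilon\,b+3\sum_{j\ge2}(72b)^j$, and consequently
\begin{equation}\label{eq:Q}
\norm{\,|\mathcal Q(U)|\,}\le2\cdot10^4\epsilon^2 .
\end{equation}

\emph{Step 5: inversion.} Let $U_0=0$ and $U_{i+1}=\mathcal L^{-1}(V-\mathcal Q(U_i))$. If $\norm{\,|U_i|\,}\le\epsilon$, then \eqref{eq:V} and \eqref{eq:Q} give
\begin{equation}
\norm{\,|U_{i+1}|\,}\le2(\tau+2\cdot10^4\epsilon^2)\le\epsilon .
\end{equation}
The series $U_k$ agrees through degree $k$ with the solution $U$ of $\E^U\xi=V$. Hence $\norm{\,|U|\,}\le\epsilon$, and \eqref{eq:FU} and \eqref{eq:phibound} give $\sn{F(V)}\le1$. The term $I=[k]$ of this seminorm is $k!\norm{F_{\mathbf e}}_F\prod_it_i$, and $\prod_it_i=\tau^k\prod_rd_r^{-d_r/2}$.
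\end{proof}

\subsection{Proof of Th.~\ref{th:main}}

By Lemma~\ref{lem:support}, $F_k=0$ for $k<q$. For $k\ge q$, let $n_k$ be the number of degree sequences $(d_0,\dots,d_R)$ that sum to $2k$ and are allowed by that lemma. For $0<y\le\frac12$, their generating function gives
\begin{equation}
n_k\le y^{-2k}\,\frac{y^{2q}}{1-y}\Big(1+\frac{y^4}{1-y}\Big)^R\le2y^{-2(k-q)}e^{2Ry^4}.
\end{equation}
Choosing $y=\frac12(1+R/k)^{-1/4}$ yields $n_k\le10^k(1+R/k)^{(k-q)/2}$.

At most $(2k)!/\prod_rd_r!$ lists of edges have a given degree sequence. By Lemma~\ref{lem:size} and the inequality $d^d\le e^dd!$,
\begin{equation}
\norm{F_k}_F^2=\sum_{\mathbf e}\norm{F_{\mathbf e}}_F^2\le\binom{2k}k\Big(\frac e\tau\Big)^{2k}n_k\le C_3^k\,(1+R/k)^{(k-q)/2}.
\end{equation}
Take $c=(4C_3)^{-2}$, which is less than one. For $k\le D$, condition \eqref{eq:D} gives $k\le S$ and $k(k+R)\le cS^2$. Using $\binom Sk\ge(S/k)^k$, the sum in Lemma~\ref{lem:cert} is at most
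\begin{equation}
\sum_{k=q}^D\Big(\frac{2C_3k}S\Big)^q\Big(\frac{2C_3\sqrt{k(k+R)}}S\Big)^{k-q}\le\Big(\frac{4C_3}S\Big)^q\sum_{k\ge q}k^q2^{-k}\le\Big(\frac{C_0q}S\Big)^q .
\end{equation}
The last step uses $k^q\le(4q)^qe^{k/4}$. Since $\E\Phi^2=S$, this proves \eqref{eq:main}. The bound on the mean squared error follows from the case $q=2$ and from $\E(f-\Phi)^2\ge\E\Phi^2-(\E f\Phi)^2/\E f^2$. \qed

\section{Proof of the recovery guarantees}

We lift the norm constraints to a space of polynomials of higher degree. Such liftings underlie extended linearization \cite{XL} and the spectral hierarchies for tensor PCA \cite{WEM,Hastings}. We then apply the constraints in independent batches, so that only second moments of the lifted operators are needed.

\subsection{The Lifted Constraints}

Fix $1\le d\le S$. For $\F=\mathbb{C}$, let $\mathcal P_d$ be the space of polynomials in $u,v\in\mathbb{C}^S$ that are homogeneous of degree $d$ in each. For $\F=\mathbb{R}$, set $u=v$, so that $\mathcal P_d$ consists of the real forms of degree $2d$. We use the inner product in which monomials are orthogonal, with squared norm equal to the product of the factorials of their exponents. Differentiation is then adjoint to multiplication, and unitary changes of variables are isometries. For a Hermitian matrix $Y$, put
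\begin{equation}
\partial[Y]=\sum_{i,j}Y_{ij}\,\partial_{u_i}\partial_{v_j}:\ \mathcal P_d\to\mathcal P_{d-1}.
\end{equation}

Let $\alpha=(i,j)$ range over $i\ne j$ in the complex case and over $i<j$ in the real case, and write $\partial_\alpha=\partial_{u_i}\partial_{v_j}$. The matrix $E_r=H_r^*H_r-I$ has zero diagonal. With $\chi_\alpha=\sqrt K(E_r)_\alpha$, define
\begin{equation}
\mathcal E_r=\sum_\alpha\chi_\alpha\partial_\alpha,\qquad \mathcal T_r=\frac{\mathcal E_r^*\mathcal E_r}{2d^2},\qquad\mathcal H=\E\mathcal T_r=\frac1{2d^2}\sum_\alpha\partial_\alpha^*\partial_\alpha .
\end{equation}
Here we used $\E\bar\chi_\alpha\chi_\beta=\delta_{\alpha\beta}$. The operator $\mathcal E_r$ is a fixed multiple of $\partial[E_r]$. It vanishes on the space $\mathcal N$ spanned by the $S$ monomials $(u_sv_s)^d$.

The operator $\mathcal H$ is diagonal in the monomial basis. For a monomial, let $n_i$ be its total degree in the variables with index $i$, and call $j=2d-\max_in_i$ its \emph{defect}. In the real case its eigenvalue is $1-\sum_in_i^2/(4d^2)$. In the complex case it is $(d^2-\sum_ia_ib_i)/(2d^2)$ for the monomial $u^av^b$, where $a_ib_i\le n_i^2/4$. Since $\sum_in_i^2\le2d(2d-j)$, in both cases the eigenvalue lies in $[j/(4d),1]$. There are at most $S(2S)^j$ monomials of defect $j$, and those of defect zero span $\mathcal N$.

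\begin{lemma}\label{lem:var}
If $K\ge S$, then $\E(\mathcal T_r-\mathcal H)^2\preceq144\,(S/d)^2\,\mathcal H$.
\end{lemma}

\begin{proof}
We bound the absolute row sums of the covariance matrix of the variables $\bar\chi_\alpha\chi_\beta$. View the indices as undirected edges on $[S]$. By sign symmetry, the entry at $(\alpha,\beta),(\alpha',\beta')$ vanishes unless these four edges form two double edges or a $4$-cycle.

Consider first the double edges. Variables on two distinct edges are independent, so the covariance vanishes unless $\alpha',\beta'$ have the same underlying edges as $\alpha,\beta$. This leaves at most $8$ entries in a row, each of modulus at most $\E|\chi_\alpha|^4\le3$. Next, at most $8S$ entries in a row complete a $4$-cycle. Each of them is $0$ or $K^2\tr(I/K)^4=1/K$. So the covariance matrix has norm at most $24+8S/K\le32$.

On $\mathcal P_{d-1}$, the operator $\sum_\alpha\partial_\alpha\partial_\alpha^*$ is diagonal, with entries at most $(S+2d)^2\le9S^2$. Therefore, for $p\in\mathcal P_d$,
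\begin{equation}
\E\norm{(\mathcal T_r-\mathcal H)p}^2\le\frac{32}{4d^4}\sum_{\alpha,\beta}\norm{\partial_\alpha^*\partial_\beta p}^2\le\frac{72S^2}{d^4}\sum_\beta\norm{\partial_\beta p}^2=\frac{144S^2}{d^2}\langle p,\mathcal Hp\rangle .
\end{equation}
\end{proof}

We also need a special case of a trace inequality of Buchholz \cite{Buchholz}. A proof is included in the Appendix.

\begin{lemma}\label{lem:trace}
If $A_1,\dots,A_\ell$ are i.i.d.\ bounded Hermitian matrices, then $\E\norm{A_\ell\cdots A_1}_F^2\le\tr\big[(\E A_1^2)^\ell\big]$.
\end{lemma}

Set $\ell=\lceil80d\log(2S)\rceil$ and $R_0=\lceil288S^2/d^2\rceil$. Choose $C_1$ so that $2\ell R_0+1\le C_1S^2\log S/d$ for all $d\le S$, and take
\begin{equation}
d=\lceil C_1S^2\log S/R\rceil .
\end{equation}
The assumption on $R$ gives $d\le S$, and the first $R-1$ receivers contain $2\ell$ disjoint batches of size $R_0$.

Let $A_i$ be the identity minus the average of $\mathcal T_r$ over batch $i$. It is the identity on $\mathcal N$ and preserves $\mathcal N^\perp$. By Lemma~\ref{lem:var},
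\begin{equation}
\E A_i^2\preceq(I-\mathcal H)^2+\mathcal H/2\preceq I-\mathcal H/2 .
\end{equation}
Let $\Pi$ be the orthogonal projection onto $\mathcal N$. Write $A_\ell\cdots A_1=\Pi+\Delta_1$ and $A_{2\ell}\cdots A_{\ell+1}=\Pi+\Delta_2$. Applying Lemma~\ref{lem:trace} on $\mathcal N^\perp$ gives
\begin{equation}\label{eq:Delta}
\E\norm{\Delta_i}_F^2\le\sum_{j\ge1}S(2S)^je^{-\ell j/(8d)}\le(2S)^{-8},\qquad i=1,2 .
\end{equation}

\subsection{Proof of Th.~\ref{th:upper}}

\emph{Part (a).} Write $\phi_0(m)=(m^*Y_1m)(m^*Y_2m)$, with Hermitian $Y_1,Y_2$ corresponding to the two factors in \eqref{eq:phi0}. On $\mathcal P_d$ we have $\sum_{i,j}\|\partial_{u_i}\partial_{v_j}p\|^2=\nu\norm p^2$, where $\nu=d^2$ over $\mathbb{C}$ and $\nu=2d(2d-1)$ over $\mathbb{R}$. Define
\begin{equation}
\mathcal O=\nu^{-1}\,\partial[M^*Y_1M]^*\,\partial[M^*Y_2M],\qquad f=\re\tr(\mathcal OA_{2\ell}\cdots A_1).
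\end{equation}

When $\mathcal E_r$ is written in terms of $\partial[H_r^*H_r-I]$, this formula defines a polynomial in $X$ of degree at most $8\ell+4$. Multiplying $X$ on the right by an orthogonal or unitary matrix conjugates all the operators in the trace by the same isometry, and so leaves $f$ unchanged. By the first fundamental theorem of invariant theory \cite{Weyl}, such an invariant is a polynomial in $G=XX^*$ of half the degree. Thus, $f$ is an estimator of degree $4\ell+2\le D_*$, for a suitable $C_2$.

Evaluating on the monomials $(u_sv_s)^d$ gives $\tr(\mathcal O\Pi)=\Phi_0$. Hence
\begin{equation}
|f-\Phi_0|\le|\tr(\mathcal O\Delta_2\Delta_1)|\le\norm{\mathcal O}\norm{\Delta_1}_F\norm{\Delta_2}_F ,
\end{equation}
and the three factors are independent. By Cauchy--Schwarz, $\norm{\mathcal O}\le\norm{M^*Y_1M}_F\norm{M^*Y_2M}_F$. This is at most the product of the norms of the first four rows of $M$. So $\E\norm{\mathcal O}^2\le S^4\,\E|m(1)|^8\le105S^4/N^4$.

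A product of four distinct coordinates of a uniform unit vector in $\mathbb{R}^n$ has second moment $1/(n(n+2)(n+4)(n+6))$. For $N\ge4$, this gives $\E\Phi_0^2\ge S/(14N^4)$ over either field. By \eqref{eq:Delta}, the relative error is at most $1470S^3(2S)^{-16}\le1/S$.

\emph{Part (b).} The common kernel of the operators $\partial[E_r-E_R]$, $r<R$, always contains $\mathcal N$. It equals $\mathcal N$ for at least one choice of kernels. Indeed, give $H_R$ orthonormal columns, so that $E_R=0$. By \eqref{eq:Delta}, the other kernels can be chosen so that $\norm{\Delta_1}<1$. An element of the common kernel is then fixed by $\Pi+\Delta_1$, and so lies in $\mathcal N$. A minor that certifies this rank is real analytic on a connected product of spheres. Hence, the common kernel has dimension $S$ almost everywhere. Likewise, $H_1$ has rank $S$ almost everywhere.

Compute an orthonormal basis $\tilde M$ of the range of $Z_1$, and write $M=\tilde MT$ with $T$ invertible. The matrices
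\begin{equation}
Q_r=\tilde M^*Z_rZ_r^*\tilde M=T(I+E_r)T^*
\end{equation}
are known. The columns $\omega_s$ of $W=T^{-*}$ satisfy $\omega_s^*Q_r\omega_s=1$. By a linear change of variables, the common kernel of the $\partial[Q_r-Q_R]$ on $\mathcal P_d$ also has dimension $S$. It contains the linearly independent polynomials $p_s=\big((\omega_s^*u)(\omega_s^Tv)\big)^d$, so they span it.

Compute this kernel, and draw from it two independent Gaussian elements $\sum_s\lambda_sp_s$ and $\sum_s\lambda_s'p_s$. Apply $\partial[aa^*]^{d-1}$ to both, with a Gaussian vector $a$. Up to a common constant, the resulting forms of degree two have the coefficient matrices
\begin{equation}
\Theta=\sum_s\lambda_s|a^*\omega_s|^{2d-2}\omega_s\omega_s^*,\qquad\Theta'=\sum_s\lambda_s'|a^*\omega_s|^{2d-2}\omega_s\omega_s^* .
\end{equation}
Almost surely, $\Theta'$ is invertible and $\Theta\Theta'^{-1}=W\,\mathrm{diag}(\lambda_s/\lambda'_s)\,W^{-1}$ has distinct eigenvalues. Its eigenvectors, scaled so that $\omega^*Q_1\omega=1$, are the $\omega_s$ up to order and unimodular factors. Finally, $M=\tilde MW^{-*}$ and $H_r^*=W^*\tilde M^*Z_r$.

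Since $\dim\mathcal P_d\le S^{2d}=e^{O(D_*)}$, the operation count follows. Any other factorization of the $Z_r$ with $S$ columns and unit-norm kernels also gives $S$ independent polynomials in the same kernel. The argument above then applies to it, so it agrees with the output of the algorithm. This proves uniqueness. \qed

\section{Conclusion}

Sharing one coding subspace makes matrix recovery separable, but it moves the separation of the sources to the second stage. For random unit-norm coefficients, with $K,N\ge S$ and $S\log S\lesssim R\le S^2$, estimating the fourth-order statistic $\Phi_0$ from $G$ takes degree $S^2/R$ up to logarithmic factors. More measurements or longer kernels cannot reduce this degree. For polynomial estimators of polylogarithmic degree, the number of receivers must therefore be nearly quadratic in the number of sources.

Several questions remain. Our polynomial upper bound uses all of $G$, and our exact algorithm has no guarantee under noise. It would also be valuable to remove the logarithmic gap, and to support the lower bound by a reduction from a standard hard problem.

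\appendix[Proofs of the Remaining Statements]

\begin{proof}[Proof of Lemma~\ref{lem:hermite}]
We may assume that $T$ is symmetric. The polynomial $p=\langle T,\He_d\rangle$ has squared Gaussian norm $d!\norm T_F^2$. In the spherical basis for Hermite polynomials \cite{DX},
\begin{equation}
p(z)=\sum_{h+2j=d}Y_h(z)\,\pi_j^{(n/2+h)}\big(\norm z^2/2\big).
\end{equation}
Here $Y_h$ is a homogeneous harmonic polynomial of degree $h$, and the $\pi^{(a)}_j$ are the orthonormal polynomials of the Gamma distribution with shape $a$. The squared Gaussian norm of $p$ is the sum of those of the $Y_h$. The terms are also orthogonal on the sphere. By Jensen's inequality, the norm of $Y_h$ on the sphere is at most its Gaussian norm. So it suffices to show that $\pi_j=\pi_j^{(a)}(n/2)$, with $a=n/2+h$, satisfies $|\pi_j|\le3^{h+2j}$.

At the point $n/2$, the Laguerre recurrence reads
\begin{equation}
\sqrt{(j+1)(j+a)}\,\pi_{j+1}=-(2j+h)\pi_j-\sqrt{j(j+a-1)}\,\pi_{j-1},
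\end{equation}
with $\pi_0=1$ and $\pi_{-1}=0$. As $a>h$, we get $|\pi_{j+1}|\le2\sqrt{(j+h)/(j+1)}\,|\pi_j|+|\pi_{j-1}|$. By induction, $|\pi_j|\le3^j\binom{j+h}j^{1/2}\le3^{h+2j}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
Let $\norm\cdot_p$ denote the Schatten norm. Put $A=A_1$, $\Omega=\E A^2$, $W_1=\Omega$ and $W_j=\E[AW_{j-1}A]$. The left side of the claim is $\tr W_\ell$. It is enough to show, for $2\le j\le\ell$, that
\begin{equation}
\norm{W_j}_{\ell/j}\le\norm\Omega_\ell\norm{W_{j-1}}_{\ell/(j-1)} .
\end{equation}
For $j=\ell$ this is H\"older's inequality. For $j<\ell$, put $s=\ell/(j-1)$, $s'=\ell/(\ell-j)$ and $t=\ell/(\ell-1)$, so that $t/s+t/s'=1$. Let $W,W'\succeq0$ satisfy $\norm W_s=\norm{W'}_{s'}=1$, with eigenpairs $(\lambda_a,e_a)$ and $(\lambda'_b,e'_b)$. By the inequalities of Young and H\"older,
\begin{equation}
\E\tr(AWAW')=\sum_{a,b}\lambda_a\lambda_b'\,\E|e_a^*Ae_b'|^2\le\frac ts\tr(\Omega W^{s/t})+\frac t{s'}\tr(\Omega W'^{s'/t})\le\norm\Omega_\ell .
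\end{equation}
Taking the supremum over $W'$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Let $n\ge N$ be the real dimension of $\F^N$. Since $(a^2+b^2)^3\le4(a^6+b^6)$, it suffices to treat the real inner product, applied in the complex case to both $\hat m$ and $i\hat m$. Expand in orthonormal spherical harmonics:
\begin{equation}
\langle x,m\rangle^6=\sum_{h\in\{0,2,4,6\}}\sum_ia_{h,i}(x)Y_{h,i}(m).
\end{equation}
There are at most $n^h$ harmonics of degree $h$, and each $a_{h,i}$ is a polynomial of degree $6$. By Parseval's identity, $\sum_{h,i}a_{h,i}(x)^2\lesssim\norm x^{12}/n^6$.

Put $\Phi_{h,i}=\sum_sY_{h,i}(m_s)$. Then
\begin{equation}
|\E\,a_{h,i}(\hat m)\Phi_{h,i}|\lesssim S^{1-h/4}\big(\E\,a_{h,i}(\hat m)^2\big)^{1/2}.
\end{equation}
This is Cauchy--Schwarz for $h=0,2$, and Th.~\ref{th:main} with $q=h/2$ for $h=4,6$. Summing over $i$ by Cauchy--Schwarz, and using $n\ge S$, gives
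\begin{equation}
\E\sum_s\langle\hat m,m_s\rangle^6\lesssim\sum_hn^{h/2-3}S^{1-h/4}\big(\E\norm{\hat m}^{12}\big)^{1/2}\lesssim S^{-1/2}\big(\E\norm{\hat m}^{12}\big)^{1/2}.
\end{equation}
\end{proof}

\begin{thebibliography}{99}
\bibitem{ARR} A. Ahmed, B. Recht, and J. Romberg, ``Blind deconvolution using convex programming,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{LS} S. Ling and T. Strohmer, ``Blind deconvolution meets blind demixing: Algorithms and performance bounds,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{JKS} P. Jung, F. Krahmer, and D. St\"oger, ``Blind demixing and deconvolution at near-optimal rate,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{Ahmed} A. Ahmed, ``A convex approach to blind MIMO communications,'' \emph{IEEE Wireless Commun. Lett.}, vol. 7, 2018.
\bibitem{WG} D. Weitzner and R. Giryes, ``Separable joint blind deconvolution and demixing,'' arXiv:2102.02703, 2021.
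\bibitem{SchrammWein} T. Schramm and A. S. Wein, ``Computational barriers to estimation from low-degree polynomials,'' \emph{Ann. Statist.}, vol. 50, 2022.
\bibitem{SohnWein} Y. Sohn and A. S. Wein, ``Sharp phase transitions in estimation with low-degree polynomials,'' arXiv:2502.14407, 2025.
\bibitem{ACMA} A.-J. van der Veen and A. Paulraj, ``An analytical constant modulus algorithm,'' \emph{IEEE Trans. Signal Process.}, vol. 44, 1996.
\bibitem{AY} A. Auddy and M. Yuan, ``Large dimensional independent component analysis: Statistical optimality and computational tractability,'' arXiv:2303.18156, 2023.
\bibitem{WeinTensor} A. S. Wein, ``Average-case complexity of tensor decomposition for low-degree polynomials,'' in \emph{Proc. STOC}, 2023.
\bibitem{Hoeffding} W. Hoeffding, ``A class of statistics with asymptotically normal distribution,'' \emph{Ann. Math. Statist.}, vol. 19, 1948.
\bibitem{SM} V. Sessak and R. Monasson, ``Small-correlation expansions for the inverse Ising problem,'' \emph{J. Phys. A}, vol. 42, 2009.
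\bibitem{JV} H. Jia and A. Vijayaraghavan, ``Low-degree method fails to predict robust subspace recovery,'' arXiv:2603.02594, 2026.
\bibitem{ZSWB} I. Zadik, M. J. Song, A. S. Wein, and J. Bruna, ``Lattice-based methods surpass sum-of-squares in clustering,'' in \emph{Proc. COLT}, 2022.
\bibitem{BFS} D. Brydges, J. Fr\"ohlich, and T. Spencer, ``The random walk representation of classical spin systems and correlation inequalities,'' \emph{Commun. Math. Phys.}, vol. 83, 1982.
\bibitem{Dobrushin} R. L. Dobrushin, ``Estimates of semi-invariants for the Ising model at low temperatures,'' \emph{Amer. Math. Soc. Transl. Ser. 2}, vol. 177, 1996.
\bibitem{BEST} T. van Aardenne-Ehrenfest and N. G. de Bruijn, ``Circuits and trees in oriented linear graphs,'' \emph{Simon Stevin}, vol. 28, 1951.
\bibitem{XL} N. Courtois, A. Klimov, J. Patarin, and A. Shamir, ``Efficient algorithms for solving overdefined systems of multivariate polynomial equations,'' in \emph{Proc. EUROCRYPT}, 2000.
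\bibitem{WEM} A. S. Wein, A. El Alaoui, and C. Moore, ``The Kikuchi hierarchy and tensor PCA,'' in \emph{Proc. FOCS}, 2019.
\bibitem{Hastings} M. B. Hastings, ``Classical and quantum algorithms for tensor principal component analysis,'' \emph{Quantum}, vol. 4, 2020.
\bibitem{Buchholz} A. Buchholz, ``Operator Khintchine inequality in non-commutative probability,'' \emph{Math. Ann.}, vol. 319, 2001.
\bibitem{Weyl} H. Weyl, \emph{The Classical Groups}. Princeton Univ. Press, 1939.
\bibitem{DX} C. F. Dunkl and Y. Xu, \emph{Orthogonal Polynomials of Several Variables}, 2nd ed. Cambridge Univ. Press, 2014.
\end{thebibliography}

\end{document}
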